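# Nearest-pattern recall from the correlation matrix by multi-stage non-monotonic neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ideal auto-associative memory sends every cue to the nearest memorized pattern. We determine, up to a factor $n^{o(1)}$, how many random patterns a net of $n$ slightly noisy neurons can recall quickly in this way when its only synapses form the Hebbian correlation matrix. For worst-case cues whose largest overlap is at least $l$, the number is $m^*=\max(l^4n,\ n^{1/3})$.

We give a randomized dynamics of analog non-monotonic neurons which uses a few population averages. With up to a small constant times $m^*$ patterns, it recalls the nearest pattern without error in $O(\log n)$ stages whenever that pattern leads by a fixed relative margin. Every radius of attraction below the limit $1/4$ is thereby attained at a positive loading rate. With $m^*/\log^{16}n$ patterns no margin is needed, and the net reaches an almost nearest pattern in $O(\log^3 n)$ stages. For $l=0$ this applies to every initial state.

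Conversely, let the number of patterns lie between $n^\gamma m^*$ and $n/2$. There is $\delta=\delta(\gamma)>0$ such that, if outputs and fields carry relative noise at least $n^{-\delta}$, every procedure with at most $n^\delta$ stages fails, whatever it computes between the stages.

## 1 Introduction

The capacity of the correlation-type associative memory is usually defined by the stability of the memorized patterns. For threshold neurons it is $n/(2\log n)$ [17]. Morita (1993) [18] found that non-monotonic neurons make better use of the same synapses and suppress spurious memories; see [25] and the mean-field analysis [11]. Yanai & Amari (1996) [23] studied neurons that use the synapses twice in each update, and derived the capacity $n/\sqrt{2\log n}$. Among their open problems is the behavior of the net far from the memorized patterns.

The difficulty already appears in the basin of attraction. The definition in [23] requires recall from *every* state of a Hamming ball, whereas the calculation treats the cue as independent of the other patterns. The two are different. Store three patterns, and flip $dn$ components of $\xi_1$ at sites where $\xi_2=\xi_3\ne\xi_1$. The overlaps are then close to $(1-2d,2d,2d)$. For $1/6<d<1/4$ the nearest pattern is $\xi_1$, but threshold neurons move to the majority of the three patterns and stay there.

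Komlós & Paturi (1988) [12] proved that threshold neurons correct all cues within a small constant radius. Their recall is exact for order $n/\log n$ patterns and approximate at a small positive loading rate. For a fixed number of patterns, thermal noise can destabilize the mixtures [1]. The projection rule has no spurious ground states up to $n-1$ patterns [22], but this does not say where a trajectory ends. The standard ways to select the nearest pattern add one unit per pattern or use higher-order synapses [7], [13], [16].

The present paper shows that the pairwise correlation matrix is enough, and finds the number of patterns at which fast selection becomes impossible. The field of the first stage is kept, and it sets the gain of each neuron in the later stages through a cosine. The net then behaves as if each pattern had its own amplifier, with a gain that increases with the overlap between that pattern and the cue.

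The identity behind this effect is known in independent component analysis (Yeredor (2000) [24]; Goyal et al. (2014) [9]). We need it uniformly over all cues, with an error of order $\sqrt{m/n}$ for $m$ patterns. Our treatment of noise in the resulting power iteration follows Hardt & Price (2014) [10].

The closest results to our converse are lower bounds for matrix-vector queries [20] and for first-order methods [5], [8], in models with Gaussian or rotationally invariant disorder. Here the disorder consists of the binary patterns themselves, each of which is a possible target, and a different argument is required. To our knowledge, neither half of the law $\max(l^4n,n^{1/3})$ was known for associative recall.

# 2 Definition of the Model

## 2.1 Correlation Matrix and Two-Stage Dynamics

Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{-1,1\}^n$, and let $S$ be the $n\times m$ matrix with these columns. The loading rate is $r=m/n$. Put

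$$J=\frac1nSS^\top,\qquad R=\frac1nS^\top S .$$

The usual connection matrix is $W=J-rI$. We retain the diagonal. Without noise this makes no difference, because a neuron can add $r$ times its output to its own field.

The two-stage neuron of [23] computes $u=Wx$ and then $u+Wf(u)$. The preferred modification function there is

$$f(u)=\operatorname{sgn}(u)-u. \tag{1}$$

For $v\in\mathbb R^n$ we write $\langle v\rangle=n^{-1}\sum_iv_i$ and $|v|=\|v\|/\sqrt n$. Here $\|\cdot\|$ is the Euclidean or operator norm. Scalar functions and the product $\circ$ act componentwise, and $\mathbf 1_\mu$ is the $\mu$th unit vector of $\mathbb R^m$. The letters $C$ and $\kappa$ denote large and small positive absolute constants. "With high probability" means with probability tending to 1 as $n\to\infty$.

## 2.2 Multi-Stage Recall Procedures

In one *stage*, an output vector $v\in\mathbb R^n$ is sent through the synapses and produces the field

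$$\mathcal T(v)=Sb+\sigma\|b\|\,\eta,\qquad b=\frac1nS^\top\big(v+\sigma|v|\,\eta'\big). \tag{2}$$

The vectors $\eta,\eta'$ are standard Gaussian. They are drawn afresh at each stage and are not observed. For $\sigma=0$ we have $\mathcal T(v)=Jv$. At small loading rates $\|b\|$ is close to $|Sb|$, so $\sigma$ is the relative precision of both outputs and fields.

A *recall procedure* receives a cue $x\in\{-1,1\}^n$, performs a number of stages, and returns a vector in $\{-1,1\}^n$. Each output, and the final answer, may be any measurable function of the cue, the earlier fields and private random numbers. The procedure has no other access to the patterns.

## 2.3 Overlap, Margin, and the Nearest Pattern

The overlaps of a cue are $l_\mu=\xi_\mu^\top x/n$, and we put $l(x)=\max_\mu|l_\mu|$. Since $J$ does not distinguish $\xi_\mu$ from $-\xi_\mu$, both count as memorized. The nearest memorized pattern is the one with overlap $l(x)$, at normalized Hamming distance $(1-l(x))/2$.

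A vector $a\in\mathbb R^m$ has *margin* $\varepsilon$ if all its components but one are at most $(1-\varepsilon)\|a\|_\infty$ in absolute value. A cue has margin $\varepsilon$ if its vector of overlaps does. We also use the peak ratio

$$\theta(a)=\|a\|_\infty/\|a\|\ \ge\ m^{-1/2}.$$

Cues may be chosen with full knowledge of the patterns.

## 2.4 The Gated Dynamics

For a field $u$, define the linear map

$$L_uy=\Big(\frac{\cos u}{\langle\cos u\rangle}-1\Big)\circ y+\frac{\langle y\circ\sin u\rangle}{\langle\cos u\rangle^2}\,\sin u. \tag{3}$$

The dynamics has three parts.

1. **First stage.** Put $u=\mathcal T(x)$. If this is zero, which can happen when $\sigma=0$, use the field of a Gaussian vector instead.
2. **Selection.** A round of length $T$ rescales $u$ to $|u|=1$, takes for $y_0$ the field of a standard Gaussian vector, and iterates
$$y_{t+1}=\mathcal T(L_uy_t),\qquad 0\le t<T. \tag{4}$$
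If a second round is used, it takes $u=y_T$.
3. **Completion.** Rescale the last field to $|y|=1$. With $f$ from Eq. (1), repeat $y\leftarrow y+\mathcal T(f(y))$ for $\lceil\log_2n\rceil$ stages. Return $\pm\operatorname{sgn}(y)$, with the sign that gives a nonnegative overlap with $x$.

Neuron $i$ keeps only $x_i,u_i,y_i$. Apart from the synapses, the neurons interact only through population averages.

# 3 Theory of Nearest-Pattern Recall: Main Results

We first describe how one gated stage acts on the coefficients of the patterns. Put

$$\Delta=\sqrt{(m+\log n)/n}.$$

**Fundamental Lemma (one gated stage)** *Let $\Delta\le\kappa$, and let $\eta$ be a standard Gaussian vector independent of $S$. With probability at least $1-n^{-2}$, we have $\|R-I\|\le C\Delta$ and, simultaneously for all $u=Sa+\nu\eta$ with $\|a\|\le1.1$ and $-1\le\nu\le1$,*

$$\|L_u\|\le C,\qquad \Big\|\frac1nS^\top L_uS-\operatorname{diag}(\tan^2a_\mu)\Big\|\le C\Delta .$$

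The largest diagonal entry has order $\theta(a)^2$, and the error has order $\sqrt r$. This suggests the capacity

$$m^*(l)=\max\big(l^4n,\ n^{1/3}\big).$$

In the next theorem, $m,l,\varepsilon$ and $\sigma$ may depend on $n$.

**Main Theorem** *In (i) and (ii), let $0\le\sigma\le\log^{-10}n$. With high probability the patterns are such that, for every cue described, the conclusion holds with probability $1-o(1)$ over the noise and the random starts, uniformly in the cue.*

*(i) Let $l\ge n^{-1/2}$, $1/\log n\le\varepsilon\le1$ and $m\le\kappa\varepsilon^2m^*(l)$. From every cue with $l(x)\ge l$ and margin $\varepsilon$, the gated dynamics with one round of length $\lceil8\varepsilon^{-1}\log n\rceil$ returns exactly the nearest memorized pattern.*

*(ii) Let $0\le l\le1$ and $m\le m^*(l)/\log^{16}n$. From every cue with $l(x)\ge l$, the gated dynamics with two rounds of length $\lceil16\log^3n\rceil$ returns exactly a memorized pattern. Its overlap with the cue is at least*

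$$(1-\log^{-2}n)\,l(x)-n^{-1/2}\log^{-8}n .$$

*(iii) For every $0<\gamma<2/3$ there is $\delta>0$ with the following property. Let $0\le l\le1$, $n^\gamma m^*(l)\le m\le n/2$ and $n^{-\delta}\le\sigma\le1/2$. There is a random cue, depending on the patterns, which with high probability has $l(x)\ge l$ and margin $1/2$. From this cue, every procedure with at most $n^\delta$ stages returns, with high probability, a vector whose overlap with every memorized pattern is at most $n^{-\delta}$.*

Thus, for $\sigma=\log^{-10}n$, polylogarithmically many stages suffice below $n^{-\gamma}m^*$, and a power of $n$ is necessary above $n^{\gamma}m^*$.

**Corollary** *(a) Fix $D<1/4$, and let $m\le\kappa(1-4D)^2n$ and $\sigma=0$. With high probability, the deterministic dynamics with one round started from $y_0=u$ recalls every memorized pattern exactly, in $O(\log n)$ stages, from every state within distance $D$. For $m\ge2$, no procedure can do this for a fixed $D>1/4$.*

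*(b) Let $m\le n^{1/3}/\log^{16}n$ and $\sigma\le\log^{-10}n$. In the sense of the Main Theorem, every initial state is carried to a memorized pattern, and all but a vanishing fraction of the $2^n$ states are carried to their nearest one.*

Some limit on precision is necessary in (iii). Without noise, the single output $v_j=(3m)^j$ reveals the integer matrix $nJ$. With high probability the memorized patterns are the only sign vectors in its range [19], so they can then be found by exhaustive search.

# 4 Proof of the Fundamental Lemma

## 4.1 Calculation of the Expectations

Let $s_i\in\{-1,1\}^m$ be the $i$th row of $S$, so that $u_i=a^\top s_i+\nu\eta_i$. Put

$$p=e^{-\nu^2/2}\prod_\mu\cos a_\mu,\qquad \phi_\mu=\tan a_\mu .$$

Since $\cos z\ge e^{-z^2}$ on $[-1.1,1.1]$, we have $p>1/6$. The characteristic function of $u_i$ factorizes over the patterns. Inserting the $\mu$th component of $s_i$ replaces the factor $\cos a_\mu$ by $\sqrt{-1}\,\sin a_\mu$. Hence

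$$\mathbb E\cos u_i=p,\qquad \mathbb E[s_i\sin u_i]=p\phi,\qquad \mathbb E[s_is_i^\top\cos u_i]=p\big(I+\operatorname{diag}(\phi_\mu^2)-\phi\phi^\top\big). \tag{5}$$

By Eq. (3), with brackets denoting averages over $i$,

$$\frac1nS^\top L_uS=\frac{\langle ss^\top\cos u\rangle}{\langle\cos u\rangle}-R+\frac{\langle s\sin u\rangle\langle s\sin u\rangle^\top}{\langle\cos u\rangle^2}. \tag{6}$$

Replacing every average in Eq. (6) by its expectation gives exactly $\operatorname{diag}(\phi_\mu^2)$.

## 4.2 Uniformity over the Fields

Put $\bar s_i=(1,s_i)$. Fix a unit vector $\psi\in\mathbb R^{m+1}$, and let $w_i=(\psi^\top\bar s_i)^2$. These variables are independent, have mean 1, and are sub-exponential with an absolute constant. Define

$$F_\psi=\sup_{a,\nu}\Big|\frac1n\sum_i\big(w_i\cos u_i-\mathbb E[w_i\cos u_i]\big)\Big| .$$

We use symmetrization and the contraction inequality [15, Lemma 6.3 and Theorem 4.12]. The latter says that applying 1-Lipschitz maps vanishing at 0 to the coefficients at most doubles the expected supremum of the absolute value of a sum with random signs $\epsilon_i$. Apply it with the maps $z\mapsto w_i(\cos(z/w_i)-1)$ at $z=w_iu_i$, omitting terms with $w_i=0$. This gives

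$$\mathbb EF_\psi\le\frac Cn\,\mathbb E\Big\|\sum_i\epsilon_iw_i\,(1,s_i,\eta_i)\Big\|\le C\sqrt{m/n}.$$

Reveal the pairs $(s_i,\eta_i)$ one at a time. The $i$th martingale difference of $nF_\psi$ is bounded in absolute value by $w_i+1$. Its conditional moment generating function at $z$ is therefore at most $e^{Cz^2}$ for small $z$. It follows that

$$\mathbb P\{F_\psi>\mathbb EF_\psi+z\}\le e^{-\kappa nz^2}\qquad(0\le z\le1).$$

The same argument applies with the sine in place of the cosine. Take $z=C\Delta$ and sum over a $1/4$-net of at most $9^{m+1}$ vectors $\psi$. With probability at least $1-n^{-2}$, the matrices $\langle\bar s\bar s^\top\cos u\rangle$ and $\langle\bar s\bar s^\top\sin u\rangle$ are within $C\Delta$ of their expectations in operator norm, for all $a$ and $\nu$.

Their blocks contain every average in Eq. (6), and the case $u=0$ gives $R$. Since $p>1/6$ and $\|\phi\|\le C$, the Fundamental Lemma follows. ∎

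# 5 Proof of the Main Theorem

Sections 5.1–5.4 prove (i), (ii) and the Corollary. In them we fix $S$ with two properties, both of which hold with high probability.

First, given $S$, the event of the Fundamental Lemma has probability at least $1-1/n$ over $\eta$. This follows from Markov's inequality. We may assume $\|R-I\|\le1/4$.

Second, for a small absolute constant $\kappa_0$, every submatrix formed by at most $8\kappa_0^2n$ rows of $S$ has norm at most $\sqrt n/32$. Indeed, a $k\times m$ matrix of independent signs has norm at most $C(\sqrt k+\sqrt m+z)$ with probability at least $1-2e^{-z^2}$ [21, Theorem 4.4.5]. Take $z$ to be a small multiple of $\sqrt n$ and sum over the sets of rows.

## 5.1 Completion of a Nearly Recalled Pattern

**Lemma 1** *Suppose that completion starts from $y=\xi+Sd_0+\nu\eta$. Here $\xi$ is memorized, $\|d_0\|\le\kappa_0$, $0\le\nu\le2\sigma$, and $\eta$ is the field noise of the preceding stage. Then, outside an event of probability $o(1)$, it ends with $\operatorname{sgn}(y)=\xi$.*

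*Proof.* Let $v_t=f(y_t)$ be the outputs, and let $b_t$ be the corresponding coefficients in Eq. (2). Then $y_t=\xi+Sd_t+\bar y_t$, where $\bar y_0=\nu\eta$ and

$$d_{t+1}=(I-R)d_t+\frac1nS^\top(\operatorname{sgn}y_t-\xi),$$

$$\bar y_{t+1}=(I-J)\bar y_t+\sigma|v_t|J\eta_t'+\sigma\|b_t\|\eta_t .$$

We have $\|I-J\|\le1$. So, with high probability, all components of $(I-J)^j\eta$, $(I-J)^j\eta_t$ and $(I-J)^jJ\eta'_t$ are at most $C\sqrt{\log n}$ in absolute value for $j,t\le\lceil\log_2n\rceil$, and all noise vectors have length at most $2\sqrt n$.

We show by induction that $\|d_t\|\le2^{-t}\kappa_0$ and $\|\bar y_t\|_\infty\le1/4$. If these bounds hold up to time $t$, then $|v_s|$ and $\|b_s\|$ are at most $C$ for $s\le t$. Hence $\|\bar y_{t+1}\|_\infty\le C\sigma\log^{3/2}n\le1/4$.

A wrong sign at site $i$ requires $(Sd_t)_i^2\ge1/4$. There are thus at most $8n\|d_t\|^2$ wrong signs, and the second property of $S$ gives

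$$\|d_{t+1}\|\le\frac14\|d_t\|+\frac1n\cdot\frac{\sqrt n}{32}\cdot2\sqrt{8n}\,\|d_t\|\le\frac12\|d_t\| .$$

At the last stage $\|Sd_t\|_\infty\le\sqrt m/n$, so every sign is correct. ∎

## 5.2 Cues with a Margin

Consider one round, of length $T\le\log^5n$. Its rescaled gate has the form $u=Sa+\nu\eta$. Since $|u|=1$, with high probability $0.9\le\|a\|\le1.1$ and the Fundamental Lemma applies. Write $\theta=\theta(a)$, and assume $\Delta\le\theta^2$. Put

$$\phi_*=\tan\|a\|_\infty,\qquad M=\frac{S^\top L_uS}{n\phi_*^2},\qquad \Lambda=\operatorname{diag}(\lambda_\mu),\quad\lambda_\mu=\frac{\tan^2a_\mu}{\phi_*^2}.$$

The Fundamental Lemma and the convexity of the tangent give

$$\|M-\Lambda\|\le\Delta_1:=C\Delta/\theta^2,\qquad \max_\mu\lambda_\mu=1,\qquad \lambda_\mu\le a_\mu^2/\|a\|_\infty^2 . \tag{7}$$

Let $b_t$ be the coefficient vector of $y_t$. The iteration (4) is positively homogeneous, so we may rescale at every step. The noisy vector sent to produce $y_0$ is rotationally invariant. We may therefore take $b_0=R^{1/2}g$, with $g$ standard Gaussian in $\mathbb R^m$, and

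$$b_{t+1}=Mb_t+\zeta_t,\qquad \zeta_t=\frac{\sigma}{n\phi_*^2}\,S^\top\big(\|b_t\|L_u\eta_t+|L_uy_t|\,\eta'_{t+1}\big).$$

Here $\phi_*^2\ge0.8\sqrt{m/n}$, and $|L_uy_t|\le C\|b_t\|$ with high probability. The noises of the round are independent of $S$ and $u$. Put $\omega=\log^{-9}n$. Gaussian tail bounds show that, with high probability,

$$|\psi^\top\zeta_t|\le\omega\,\|\psi\|\,\|b_t\|/\sqrt m \tag{8}$$

for all $t<T$, whenever $\psi$ belongs to a fixed orthonormal eigenbasis of $M$ or equals $M^j\mathbf 1_\mu$ with $j\le T$. In particular $\|\zeta_t\|\le\omega\|b_t\|$.

**Lemma 2** *Suppose that $a$ has margin $\varepsilon\ge\log^{-3}n$, with its largest absolute component at $\mu$. Suppose also that $\Delta\le\kappa\varepsilon\theta^2$ and $T\ge4\varepsilon^{-1}\log n$. Then the round followed by completion gives $\pm\xi_\mu$ with high probability.*

*Proof.* We may assume $\Delta_1\le\varepsilon/8$. By Eq. (7), $M$ has one eigenvalue $\lambda\ge1-\Delta_1$, and the others are at most $1-\varepsilon+\Delta_1$ in absolute value. The leading unit eigenvector $\psi$ satisfies $\|(\lambda I-\Lambda)\psi\|\le\Delta_1$. It is therefore within $C\Delta_1/\varepsilon$ of $\pm\mathbf 1_\mu$.

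Let $\chi_t$ be the tangent of the angle between $b_t$ and the line through $\psi$. With high probability $\chi_0\le\sqrt m\log n$. As long as $\chi_t\le\sqrt m\log n$, Eq. (8) gives

$$\chi_{t+1}\le\frac{(1-\varepsilon+\Delta_1+\omega)\chi_t+\omega}{1-\Delta_1-2\omega\log n}\le\Big(1-\frac\varepsilon2\Big)\chi_t+2\omega .$$

So the bound persists, and $\chi_T=o(1)$. Also $|y_T|=(1+O(\Delta+\sigma))\|b_T\|$. The rescaled field thus has the form required in Lemma 1, with $\|d_0\|\le C\kappa+o(1)\le\kappa_0$. ∎

Now let $b$ be the coefficient vector of the first stage. With high probability,

$$\|b\|\le2,\qquad \max_\mu|b_\mu-l_\mu|\le n^{-1/2}\log^{-9}n. \tag{9}$$

Hence $l(x)\ge l$ implies $\theta\ge\max(l/3,\ m^{-1/2})$. For $\log^{-16}n\le\alpha\le1$ it follows that

$$m\le\alpha\,m^*(l)\quad\Longrightarrow\quad\Delta\le C\sqrt\alpha\;\theta^2. \tag{10}$$

When $m<\log n$, the conclusion of Eq. (10) follows directly from $\theta^2\ge1/m$.

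Under the assumptions of (i), $b$ has margin $\varepsilon/2$, and its largest absolute component belongs to the nearest pattern. Eq. (10) and Lemma 2 prove (i).

## 5.3 Arbitrary Cues

We show that the random start of the first round creates a margin for the second. Here $T=\lceil16\log^3n\rceil$, and Eq. (10) gives $\Delta_1\le C\log^{-8}n$.

We have $(1+\Delta_1+\omega)^T\le2$. So, with high probability, $\|b_t\|\le C\sqrt{m\log n}$ throughout the first round. Moreover $\|M^TR^{1/2}-\Lambda^T\|\le CT\Delta_1$, where the superscript $T$ is a power. Gaussian tails and Eq. (8) give

$$\|b_T-\Lambda^Tg\|_\infty\le CT(\Delta_1+\omega)\sqrt{\log n}\le\log^{-4}n. \tag{11}$$

Put $X_\mu=\lambda_\mu^T|g_\mu|$ and $Y_\mu=\max_{\mu'\ne\mu}X_{\mu'}$. With high probability $\|g\|_\infty\le2\sqrt{\log n}$. Since some $\lambda_\mu$ equals 1, also $\max_\mu X_\mu\ge1/\log n$ with high probability.

The Gaussian hazard rate at $z\ge0$ is at most $z+1$. Hence, for $h>0$,

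$$\mathbb P\{z\le|g_\mu|\le(1+h)z\}\le hz(z+1)\,\mathbb P\{|g_\mu|\ge z\}.$$

Conditioning on $Y_\mu$ and summing over the $\mu$ with $\lambda_\mu>0$, we obtain

$$\sum_\mu\mathbb P\big\{Y_\mu\le X_\mu\le(1+h)Y_\mu,\ |g_\mu|\le2\sqrt{\log n}\big\}\le Ch\log n\sum_\mu\mathbb P\{X_\mu>Y_\mu\}\le Ch\log n .$$

Take $h=\log^{-2}n$. By Eq. (11), with high probability $b_T$ has margin $h/4$ and $\|b_T\|_\infty\ge1/(2\log n)$. Its leading index $\mu$ is the one that maximizes $X_\mu$. For this index $\lambda_\mu^T\ge\frac12\log^{-3/2}n$, so $\lambda_\mu\ge1-h$. By Eq. (7),

$$|a_\mu|\ge(1-\log^{-2}n)\,\|a\|_\infty . \tag{12}$$

It remains to bound the peak ratio of $b_T$. By Eq. (7), at most $4/\theta^2$ of the $\lambda_\mu$ exceed $1/4$. So at most $4/\theta^2$ eigenvalues of $M$ exceed $1/2$ in absolute value. By Eq. (8), with high probability the component of $b_t$ along each corresponding eigenvector stays below $C\sqrt{\log n}$. The remaining part $b_t'$ of $b_t$ satisfies

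$$\|b'_{t+1}\|\le(\tfrac12+\omega)\|b_t'\|+C\omega\sqrt{\log n}/\theta .$$

Therefore $\|b_T\|\le C\sqrt{\log n}/\theta$, and $\theta(b_T)\ge\kappa\,\theta\log^{-3/2}n$.

Since $\Delta\le C\theta^2\log^{-8}n$, Lemma 2 applies to the second round with $\varepsilon=h/4$. The result is $\pm\xi_\mu$, and Eqs. (9) and (12) give the stated overlap. If the first field was zero, then $l(x)=0$ and the overlap bound is trivial. This proves (ii).

## 5.4 Basins of Attraction

For part (a) of the Corollary, note that with high probability distinct patterns have overlaps $o(1)$, uniformly. A cue within distance $D$ of a pattern has overlap at least $1-2D$ with it, and overlaps at most $2D+o(1)$ in absolute value with the others. It therefore has margin $\varepsilon=(1-4D)/2$ and $\theta\ge1/4$.

With $y_0=u$, the proof of Lemma 2 starts from $\chi_0\le8$. For $\sigma=0$, every event used depends only on $S$, so all cues are covered at once. The second assertion follows by taking a cue midway between two patterns.

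For part (b), the first assertion is (ii) with $l=0$. For the second, let $x$ be uniform and independent of $S$. The variables $X_\mu=|\xi_\mu^\top x|$ are independent, and with high probability they are all at most $4\sqrt{n\log n}$. In this range, each of the next $\lfloor\sqrt{n/\log n}\rfloor$ possible values after $j$ has probability at least a constant times that of $j$. Hence

$$\mathbb P\{X_\mu=j\}\le C\sqrt{(\log n)/n}\;\mathbb P\{X_\mu>j\}.$$

Summing over $\mu$ as in Section 5.3, the two largest $X_\mu$ differ by more than $5\sqrt n\log^{-3/2}n$ with probability $1-O(1/\log n)$. In that case only the nearest pattern meets the bound in (ii). Markov's inequality over $S$ completes the proof of the Corollary. ∎

## 5.5 The Converse: A Difficult Cue

We now prove (iii). The patterns are random again, and we fix the private random numbers of the procedure.

The idea is as follows. A stage produces a linear combination of earlier overlap vectors, plus a new part. No component of the new part is large (Section 5.6), and the new parts cannot cancel one another (Section 5.7). So no vector in their span is concentrated on one pattern.

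Put $K=n^{2\delta}$ and $\sigma'=\sigma\sqrt{\lceil n/2\rceil/n}$. For a large absolute constant $C_1$, put

$$\rho_1=C_1\max\Big(l,\frac{\log n}{\sqrt m}\Big),\qquad \rho_\mu=\frac1{\sqrt m}\quad(\mu\ge2),\qquad\Theta_\mu=K^{10}\rho_\mu .$$

The assumption on $m$ gives $\rho_1^2/\sqrt r\le Cn^{-\gamma/2}\log^2n$. For small $\delta$, therefore,

$$\Theta_\mu^3/\sqrt r\le\rho_\mu,\qquad\Theta_\mu\le K^{-5}\qquad\text{for all }\mu. \tag{13}$$

With independent standard Gaussian vectors $\zeta_0\in\mathbb R^m$ and $\eta_0\in\mathbb R^n$, define the cue by

$$a_0=\zeta_0/\sqrt m+\rho_1\mathbf 1_1,\qquad z_0=Sa_0+\eta_0,\qquad x=\operatorname{sgn}(z_0).$$

With high probability $\|a_0\|\le2$ and $\rho_1/2\le a_{01}\le1$, while $|a_{0\mu}|\le2\sqrt{(\log n)/m}$ for $\mu\ge2$.

Given $a_0$, the absolute value of $\mathbb E\,l_\mu$ is the probability that $z_{0i}-a_{0\mu}\xi_{\mu i}$ lies between $\pm a_{0\mu}$. The density of this variable on $[-1,1]$ lies between two positive absolute constants. By Hoeffding's inequality, with high probability $l_1\ge\kappa\rho_1\ge l$ and all other overlaps are $O(\sqrt{(\log n)/m})=o(l_1)$. Thus the cue has the required properties.

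By homogeneity we may assume that all outputs have $|v_t|=1$. We treat the answer of the procedure as one further output $v_T$, so that $T+1\le K$. Put $v_0=0$ and $g_0=\sigma'\sqrt m\,a_0$. For $1\le t\le T$, put

$$g_t=\frac1{\sqrt n}S^\top(v_t+\sigma\eta_t'),\qquad a_t=\frac{g_t}{\sigma\|g_t\|},\qquad z_t=Sa_t+\eta_t .$$

The field at stage $t$ equals $\sigma\|g_t\|z_t/\sqrt n$. Hence $v_t$ is a function of the *record* $(g_s,z_s)_{s<t}$.

Let $\tau$ be the first $t$ at which $|a_{t\mu}|>\Theta_\mu$ for some $\mu$. We stop the process by setting $a_t=0$ for $t\ge\tau$ and $v_t=0$ for $t>\tau$, keeping the formulas for $g_t$ and $z_t$. From now on we work with the stopped process, in which $|a_{t\mu}|\le\Theta_\mu$ always holds. Define

$$e_t=g_t-\sum_{s<t}\frac{v_t^\top\eta_s}{\sqrt n}\,a_s. \tag{14}$$

The subtracted sum plays the role of the Onsager reaction term, as in [4]. Each $a_s$ is a multiple of $g_s$, so the vectors $e_0,\dots,e_T$ have the same span as $g_0,\dots,g_T$.

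## 5.6 Contribution of One Pattern

**Lemma 3** *With high probability, $|e_{t\mu}|\le K^6(1+\sqrt n\,\Theta_\mu^3)$ for all $\mu$ and all $1\le t\le T$.*

*Proof.* Fix $\mu$ and write $\xi=\xi_\mu$. Choose an orthogonal projection $P$ of rank $\lceil n/2\rceil$ which depends only on the other patterns and annihilates them. Condition on those patterns, on $\zeta_0$, and on all the vectors $(I-P)\eta_t'$.

The components $g_{t\mu'}$ with $\mu'\ne\mu$ are now functions of the earlier record. Given $\xi$ and that record, $g_{t\mu}$ is Gaussian with standard deviation $\sigma\|P\xi\|/\sqrt n$. Outside an event of probability $e^{-\kappa n}$, we have $|g_{t\mu}|\le n$ for all $t\ge1$ and $\|P\xi\|\ge\sqrt n/2$. The last bound follows from the Hanson–Wright inequality [21, Theorem 6.2.1].

For $\bar g\in[-n,n]^T$, let $\mathbb P_{\bar g}$ be the law of the process in which $g_{t\mu}$ is simply set equal to $\bar g_t$ for $t\ge1$. Under $\mathbb P_{\bar g}$, the pattern $\xi$ enters only through the observations $a_{s\mu}\xi+\eta_s$. Given the record before time $t$, its components are therefore independent, with mean vector $\tanh h_t$, where

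$$h_t=\sum_{s<t}a_{s\mu}(a_{s\mu}\xi+\eta_s).$$

Let $\mathcal B$ be the event that $|v_t^\top(\xi-\tanh h_t)|>K\sqrt n$ for some $t$. Hoeffding's inequality gives $\mathbb P_{\bar g}(\mathcal B)\le2Te^{-K^2/2}$.

The true joint density of $\xi$, $(g_{t\mu})$ and $(z_t)$ is a product. One factor is the density of $\xi$ and $(z_t)$ under $\mathbb P_{\bar g}$, taken at $\bar g=(g_{t\mu})$. The others are the $T$ Gaussian densities of the $g_{t\mu}$, each at most $1/\sigma$ when $\|P\xi\|\ge\sqrt n/2$. Integrating over $\bar g$ gives

$$\mathbb P(\mathcal B)\le e^{-\kappa n}+(2n/\sigma)^T\,2Te^{-K^2/2}=o(1/n).$$

So with high probability $\mathcal B$ occurs for no $\mu$.

We may also assume that all $|\eta_{si}|$ and all $|\xi_\mu^\top\eta_t'|/\sqrt n$ are at most $\log n$. Put $\vartheta=\sum_{s<t}a_{s\mu}^2\le K\Theta_\mu^2$. Then

$$\|h_t\|_\infty\le K^2\Theta_\mu,\qquad |v_t^\top\xi|\le K\sqrt n+nK^2\Theta_\mu .$$

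Eq. (14) can be written as

$$\sqrt n\,e_{t\mu}=v_t^\top(\xi-\tanh h_t)+v_t^\top(\tanh h_t-h_t)+\vartheta\,v_t^\top\xi+\sigma\xi^\top\eta'_t .$$

The inequality $|\tanh z-z|\le|z|^3/3$ now gives the claim. ∎

## 5.7 Absence of Cancellation

**Lemma 4** *With high probability, $\big\|\sum_tw_te_t\big\|\ge\sigma\sqrt m\,\|w\|/10$ for all $w\in\mathbb R^{T+1}$.*

*Proof.* Put $\beta=n^{-\gamma/20}$, $k=\lceil\beta^{-4}\rceil$ and $\Theta=K^{10}/\sqrt m$. We write $\tilde O(\cdot)$ for a bound that holds with high probability up to a factor $K^C$. We choose $\delta$ so small that the finitely many terms $\tilde O(\beta)$ below tend to zero. Since $m\ge n^{1/3+\gamma}$,

$$\sqrt n\,\Theta^3=\tilde O(\beta),\qquad\Theta=\tilde O(\beta^2),\qquad K=o(k),\qquad k=o(m).$$

Divide $\{2,\dots,m\}$ into groups of size $k$, discarding the remainder. We show that each group, with probability $1-o(1)$ uniformly over the groups, satisfies

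$$\|Ew\|\ge\sigma\sqrt k\,\|w\|/5\quad\text{for all }w. \tag{15}$$

Here $E$ is the $k\times(T+1)$ matrix of the $e_{t\mu}$ with $\mu$ in the group. By Markov's inequality, at least half of the groups then satisfy Eq. (15) with high probability, and the lemma follows by summing squares. By Lemma 3 and the definition of $g_0$, the entries of $E$ are $\tilde O(1)$.

*Step 1: independent noise on the overlaps.* Let $X$ be the $n\times k$ matrix of the patterns in the group. Take $P$ as in Lemma 3, now annihilating the patterns outside the group. Condition on those patterns, on their components of $\zeta_0$, and on all $(I-P)\eta_t'$.

Given $X$, the vectors $\sigma X^\top P\eta'_t/\sqrt n$ are independent and Gaussian, with covariance $\sigma'^2X^\top PX/\lceil n/2\rceil$. The expected squared Frobenius distance of $X^\top PX/\lceil n/2\rceil$ from $I$ is $O(k^2/n)$. By Pinsker's inequality, we may replace these vectors by $\sigma'\zeta_t$, with $\zeta_t$ standard Gaussian and independent of the other sources of randomness. The cost in total variation is $O(k\sqrt{K/n})=o(1)$.

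Let $Q$ have columns $(v_t+\sigma(I-P)\eta'_t)/\sqrt n$, with column 0 equal to zero. Let $N$ have columns $\eta_t$. Let $G$, $A$ and $Z$ have columns $g_t$, $a_t$ and $\zeta_t$, restricted to the group. The record is equivalent to the pair

$$G=X^\top Q+\sigma'Z,\qquad Y=XA+N,$$

and it determines $Q$ and $A$.

Let $q_i$ be the length of row $i$ of $Q$. With high probability $\sum_iq_i^2\le4K$. Call the row *heavy* if $q_i>\beta$, and write $Q=Q^++Q^-$, where $Q^+$ contains the heavy rows. The sum of $q_i$ over the heavy rows is $\tilde O(1/\beta)$. Define

$$F=G-X^\top Q^+-AN^\top Q^-=(X-NA^\top)^\top Q^-+\sigma'Z .$$

The following quantities are $\tilde O(1)$, by independence and Gaussian tails:

- the entries of $N$, $Z$ and $XZ/\sqrt k$;
- the product of $\eta_s$ with column $t$ of $Q$, for $s\ge t$;
- the numbers $\eta_s^\top(I-P)\eta'_t/\sqrt n$.

Thus the entries of $E-(G-AN^\top Q)$ are $\tilde O(\Theta)$, and those of $AN^\top Q^+$ are $\tilde O(\Theta/\beta)$. So $E-F$ equals $X^\top Q^+$ up to entries $\tilde O(\beta)$. Since $(Q^+)^\top XZ=\tilde O(\sqrt k/\beta)$, we obtain

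$$\|(E-F)^\top Z\|=\tilde O(k\beta). \tag{16}$$

*Step 2: the conditional law of the patterns.* Given the record, the law of $X$ on sign matrices is proportional to

$$\exp\Big(-\tfrac12\|Y-XA\|_F^2-\tfrac1{2\sigma'^2}\|G-X^\top Q\|_F^2\Big),$$

where $\|\cdot\|_F$ is the Frobenius norm. This is an Ising law whose coupling matrix has norm $\tilde O(1)$. The same is true after conditioning on the heavy rows of $X$. Its local fields are

$$h_{i\mu}=H_{i\mu}+\Big(\sum_ta_{t\mu}^2+\frac{q_i^2}{\sigma'^2}\Big)X_{i\mu},\qquad H=NA^\top+\frac{QZ^\top}{\sigma'} .$$

Let $\Pi$ project onto the span of the columns of $G$ and $X^\top Q^+$. It has rank at most $2K$, it is determined by the record and the heavy rows, and $\Pi F=F$.

Apply Lemma 5 of Appendix A with coefficients $Q^-_{it}\psi_\mu$, for each $t$ and each $\psi$ in an orthonormal basis of the range of $\Pi$. Markov's inequality gives

$$\|\Pi(X-\tanh h)^\top Q^-\|=\tilde O(1). \tag{17}$$

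We next replace $\tanh h$ by $H$. On rows that are not heavy, $h_{i\mu}=\tilde O(\Theta+q_i)$. By Eq. (14), the entries of $G$ are $\tilde O(1+\sqrt n\,\Theta)$. Hence those of $X^\top Q^-=G-\sigma'Z-X^\top Q^+$ are $\tilde O(\sqrt n\,\Theta+1/\beta)$.

An entry of $(\tanh h-H)^\top Q^-$ has three contributions: the cubic error of the hyperbolic tangent, and the two terms of $h-H$. Their sum is

$$\tilde O\Big(\sum_{q_i\le\beta}q_i(\Theta+q_i)^3+\Theta^2\big(\sqrt n\,\Theta+1/\beta\big)+\sum_{q_i\le\beta}q_i^3\Big)=\tilde O(\beta).$$

Put $\Sigma=\sigma'^2I+(Q^-)^\top Q^-$. Both $\Sigma$ and $\Sigma^{-1}$ have norm $\tilde O(1)$, and

$$(X-H)^\top Q^-=F-Z\Sigma/\sigma'.$$

Together with Eq. (17), this gives $\|F-\Pi Z\Sigma/\sigma'\|=\tilde O(\sqrt k\,\beta)$. In particular $\|F\|=\tilde O(\sqrt k)$. Multiply by $F^\top$ and use Eq. (16). The matrix $\Gamma=E^\top Z/(\sigma'k)$ then satisfies

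$$\Gamma\Sigma=F^\top F/k+\tilde O(\beta). \tag{18}$$

Thus $\Gamma\Sigma$ is almost symmetric.

*Step 3: causality.* For $s>t$, the vector $\zeta_s$ is independent of $e_t$. Also, on the group, $\zeta_t$ is independent of $e_t-\sigma'\zeta_t$. Since the entries of $E$ are $\tilde O(1)$, it follows that

$$\Gamma=I+U+\tilde O(k^{-1/2})$$

with $U$ strictly lower triangular. By Eq. (18), $U\Sigma-\Sigma U^\top=\tilde O(\beta)$.

The matrix $V=\Sigma^{-1/2}U\Sigma^{1/2}$ therefore satisfies $V-V^\top=\tilde O(\beta)$. It is nilpotent, so $\operatorname{tr}V^2=0$ and

$$\|V-V^\top\|_F^2=2\|V\|_F^2 .$$

Hence $U=\tilde O(\beta)$ and $\|\Gamma-I\|=o(1)$. With high probability $\|Z\|\le2\sqrt k$, and then

$$2\sqrt k\,\|Ew\|\ge\|Z^\top Ew\|\ge(1-o(1))\,\sigma'k\,\|w\| .$$

Since $\sigma'\ge\sigma/\sqrt2$, this proves Eq. (15). ∎

## 5.8 Conclusion of the Converse

With high probability $\tau\ne0$ and the conclusions of Lemmas 3 and 4 hold. By Lemma 3 and the definition of $g_0$,

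$$\Big(\sum_te_{t\mu}^2\Big)^{1/2}\le K^7\sqrt m\,\big(2\rho_\mu+\Theta_\mu^3/\sqrt r\big)\le3K^7\sqrt m\,\rho_\mu ,$$

where the last step uses Eq. (13).

Suppose that $\tau\le T$, and write $g_\tau=\sum_tw_te_t$. The Cauchy–Schwarz inequality and Lemma 4 give, for every $\mu$,

$$\frac{|g_{\tau\mu}|}{\sigma\|g_\tau\|}\le\frac{30K^7\rho_\mu}{\sigma^2}\le30K^9\rho_\mu<\Theta_\mu .$$

This contradicts the definition of $\tau$. So with high probability the process is never stopped, and it coincides with the true one.

Finally, $\|g_T\|\le C\sqrt n$ with high probability, by the norm bound quoted at the start of Section 5. The answer $v_T$ therefore satisfies

$$\frac{|\xi_\mu^\top v_T|}{n}\le\frac{\sigma\Theta_\mu\|g_T\|+\log n}{\sqrt n}\le CK^{-5}+\frac{\log n}{\sqrt n}\le n^{-\delta}$$

for every $\mu$. This proves (iii) and completes the proof of the Main Theorem. ∎

# 6 Summary and Discussion

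The correlation matrix supports recall of the nearest pattern, which is a much stronger property than stability. For worst-case cues with overlap at least $l$, the capacity of fast, slightly noisy recall is $\max(l^4n,n^{1/3})$, up to a factor $n^{o(1)}$. At one end this gives every radius of attraction below $1/4$ at a positive loading rate. At the other it gives a net with $n^{1/3-o(1)}$ patterns which, from any given initial state, ends in a memorized pattern with high probability.

The two halves of the proof express the same balance. To first order, the synapses treat all directions in the span of the patterns alike. They single out an individual pattern only through a cubic effect, which appears in the gain $\tan^2a_\mu$ and in the difference $\tanh h-h$. Relative to the existing overlap this effect has size $\theta^2$, and it competes with crosstalk of size $\sqrt r$. The term $-1$ in Eq. (3) removes the first-order response, and this is why the gain takes both signs.

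Our neurons are more elaborate than those of [23]. They are analog, they retain the first field, and they share population averages. We do not claim the result for the memoryless binary two-stage rule.

The converse concerns the number of stages, not the information in the matrix. With the whole matrix in hand, semidefinite programming recovers order $\sqrt n$ patterns [14]. The related problem of independent component analysis has a low-degree barrier at that scale [2].

The following problems remain open:

- The exact number of stages needed above $m^*(l)$.
- The sharp loading rate for a fixed overlap $l$. Part (iii) says nothing in this case.
- Whether the converse holds with noise on the fields only.
- Whether the random start can be removed at the full capacity.

# Appendix

# A A Variance Bound for Ising Laws

Bounds of the following type, and the method of proof, are due to Chatterjee (2007) [6] and Basak & Mukherjee (2017) [3].

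**Lemma 5** *Let the sign vector $s$ have law proportional to $\exp(\frac12s^\top Bs+b^\top s)$, where $B$ is symmetric with zero diagonal. Put $h=Bs+b$. For every fixed vector $w$,*

$$\mathbb E\big[w^\top(s-\tanh h)\big]^2\le2\big(1+\|B\|+\|B\|^2\big)\|w\|^2 .$$

*Proof.* Put $d_j=s_j-\tanh h_j$ and $\Phi=\sum_jw_jd_j$. Let $\Phi^{(j)}$ be the same expression with $s_j$ replaced by 0. Since $d_j$ has conditional mean zero given the other components,

$$\mathbb E\Phi^2=\sum_jw_j\,\mathbb E\big[d_j(\Phi-\Phi^{(j)})\big].$$

Taylor's formula gives

$$\Phi-\Phi^{(j)}=w_js_j-s_j\sum_iB_{ji}w_i\operatorname{sech}^2h_i+\epsilon_j,\qquad|\epsilon_j|\le\sum_iB_{ji}^2|w_i| .$$

We have $|d_j|\le2$. The symmetric matrix $(B_{ji}^2)$ has row sums at most $\|B\|^2$, and hence norm at most $\|B\|^2$. The three terms therefore contribute at most $2\|w\|^2$, $2\|B\|\|w\|^2$ and $2\|B\|^2\|w\|^2$. ∎
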